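# A SHORT CONVERGENCE PROOF FOR A SEMI-SMOOTH NEWTON METHOD WITH CONTROL AND MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rösch and Wachsmuth proved local superlinear convergence of a semi-smooth Newton method for boundary control of the heat equation under the constraints $0\le u\le c+\gamma y$. We give a short proof of their theorem, in the same function spaces, based on one energy inequality. The upper bound is assumed to be positive almost everywhere at the solution. The original proof also uses this property, which is automatic for nonnegative initial states. The original restrictions on the initial active sets and on the choice of generalized derivatives are not needed.

**Key words.** Optimal control, heat equation, mixed control-state constraint, semi-smooth Newton method, superlinear convergence.

**AMS subject classifications.** 49M15, 49K20, 35K20

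## 1. Introduction

We study the minimization of

$$J(y,u)=\frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Sigma)}^2\tag{1.1}$$

over all states $y$ and controls $u$ that satisfy

$$y_t-\Delta y=0\ \text{ in }Q,\qquad \partial_ny=u\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1.2}$$

$$0\le u\le \gamma y+c\quad\text{a.e. on }\Sigma.\tag{1.3}$$

Here $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. The hypotheses on the data are collected at the end of this section.

Semi-smooth Newton methods in function spaces were analyzed by Hintermüller, Ito and Kunisch [3] and by Ulbrich [13]; see Schiela [10] for a concise treatment. For mixed constraints we mention Hintermüller, Tröltzsch and Yousept [4] in the elliptic case, and Gerdts [2] and Jones, Liao-McPherson and Nicotra [5] for ordinary differential equations.

For (1.1)–(1.3), the method and its convergence theorem are due to Rösch and Wachsmuth [9, Theorem 3.6], and we know of no other proof. They identify each Newton step with an auxiliary control problem and bound its solution by bootstrapping through a scale of Lebesgue spaces. The identification requires the two active sets to be disjoint, so they also show that the iteration preserves disjointness. Finally, they adapt the abstract convergence proof of [13].

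Our proof needs none of these steps. We consider the set $E$ on which the generalized derivative chosen at the iterate is not a valid choice at the solution. Its measure tends to zero as the iterate approaches the solution. The energy of the next error is the integral of a function that is nonpositive outside $E$, so Hölder's inequality yields a small factor that can be absorbed. This gives both the solvability of the Newton step and the convergence rate.

We keep two ingredients of [9]: the projection formulas, which go back to [8] and are reproved below, and the elimination of the multiplier through a Robin condition. Testing the state equation with the adjoint state is classical and also occurs there. The bound on the residual in Section 3.2 is the usual argument for the max-function from [3, 13]. The new point is the localization of the energy to $E$ in Lemma 3.1.

Section 2 contains the facts we need on the heat equation and the optimality conditions. The method is stated and its convergence is proved in Section 3. Section 4 comments on the hypotheses.

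**Assumptions.** As in [9], $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded $C^{1,1}$-domain, $T,\nu>0$, $y_0,y_d\in C(\bar\Omega)$, and $\gamma,c\in C(\bar\Sigma)$ with $\gamma\ge0$ and $\min c>0$. The optimal state $\bar y$ is assumed to satisfy

$$\gamma\bar y+c>0\quad\text{a.e. on }\Sigma.\tag{1.4}$$

If $y_0\ge0$, then $\bar y\ge0$ by the maximum principle, and (1.4) holds. Condition (1.4) is not listed among the assumptions of [9]. However, the proof of Theorem 3.6 there begins by asserting it for all controls near the optimal one. Section 4.2 shows that it cannot simply be omitted.

## 2. The optimality conditions

We write $\|\cdot\|_q$ for the norm of $L^q(\Sigma)$, $|E|$ for the measure of $E\subset\Sigma$, and $v_+=\max(0,v)$. Traces are not indicated, and pointwise relations on $\Sigma$ hold almost everywhere. Let

$$W(0,T)=\{z\in L^2(0,T;H^1(\Omega)):z_t\in L^2(0,T;H^1(\Omega)')\},\qquad Y=W(0,T)\cap C(\bar Q),$$

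where $Y$ carries the sum of the two norms.

For $\beta\in L^\infty(\Sigma)$, $v\in L^2(\Sigma)$ and $z_0\in L^2(\Omega)$, the problem

$$z_t-\Delta z=0,\qquad\partial_nz=\beta z+v,\qquad z(0)=z_0\tag{2.1}$$

has a unique weak solution $z\in W(0,T)$, see [6]. For $\beta=0$ we denote it by $\Lambda(v,z_0)$. Likewise, $\Lambda^*(v,z_T)$ is the solution of $-z_t-\Delta z=0$, $\partial_nz=v$, $z(T)=z_T$. Integration by parts gives

$$(y(T),z_T)_{L^2(\Omega)}=\int_\Sigma(pu-yv)\qquad\text{for }y=\Lambda(u,0),\ p=\Lambda^*(v,z_T).\tag{2.2}$$

The following regularity facts are standard; compare [7]. By time reversal, part (i) also applies to backward equations.

**Theorem 2.1.** *Let $N+1<q<\infty$.*

(i) *If $v\in L^q(\Sigma)$ and $z_0\in C(\bar\Omega)$, then the solution of (2.1) belongs to $Y$, and*
$$\|z\|_Y\le C\big(\|v\|_q+\|z_0\|_{C(\bar\Omega)}\big).$$
*The constant depends on $\beta$ only through an upper bound for $\|\beta\|_\infty$.*

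(ii) *The trace operator $Y\to L^q(\Sigma)$ is compact.*

*Proof.* For $\beta=0$, part (i) is contained in [12, Theorem 5.5]. Cutting off the boundary datum after time $t$, we infer that

$$\|\Lambda(\beta w,0)(t)\|_{C(\bar\Omega)}\le C\|\beta\|_\infty\Big(\int_0^t\|w(\tau)\|_{C(\bar\Omega)}^q\,d\tau\Big)^{1/q}.$$

Hence $w\mapsto\Lambda(\beta w+v,z_0)$ is a contraction with constant $1/2$ on $C(\bar Q)$ in the norm $\max_te^{-\kappa t}\|w(t)\|_{C(\bar\Omega)}$, provided $\kappa$ is large in terms of $\|\beta\|_\infty$. Its fixed point is $z$. This gives the bound in $C(\bar Q)$, and the case $\beta=0$ then gives the bound in $Y$.

By the Aubin–Lions lemma [11], $W(0,T)$ embeds compactly into $L^2(0,T;H^{3/4}(\Omega))$. Thus the trace is compact from $Y$ to $L^2(\Sigma)$. It is also bounded from $Y$ to $L^\infty(\Sigma)$, and (ii) follows by Hölder's inequality. $\square$

As in [9], a *solution* of the control problem is a quadruple $\bar x=(\bar y,\bar p,\bar u,\bar\mu)\in W(0,T)^2\times L^2(\Sigma)^2$ which, together with some $\bar\lambda\in L^2(\Sigma)$, satisfies the optimality system

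$$\begin{gathered}
\bar y=\Lambda(\bar u,y_0),\qquad\bar p=\Lambda^*(-\gamma\bar\mu,\bar y(T)-y_d),\qquad\nu\bar u+\bar p+\bar\mu-\bar\lambda=0,\\
0\le\bar u\le\gamma\bar y+c,\qquad\bar\lambda,\bar\mu\ge0,\qquad\bar\lambda\bar u=\bar\mu\,(\gamma\bar y+c-\bar u)=0.
\end{gathered}\tag{2.3}$$

For the existence of multipliers see [1]. The convergence theorem concerns a given solution, so from now on we fix a solution $\bar x$ that satisfies (1.4). For $x=(y,p,u,\mu)$ put

$$g(x)=-\frac1\nu(p+\mu),\qquad h(x)=-p-\nu(\gamma y+c)\qquad\text{on }\Sigma,$$

and let $\bar g=g(\bar x)$, $\bar h=h(\bar x)$.

**Lemma 2.2.** *We have $\bar u=\bar g_+$ and $\bar\mu=\bar h_+$. Moreover, $\bar y,\bar p\in Y$ and $\bar u,\bar\mu\in L^\infty(\Sigma)$.*

*Proof.* By (2.3),

$$\bar g=\bar u-\bar\lambda/\nu,\qquad\bar h=\bar\mu-\big[\bar\lambda+\nu(\gamma\bar y+c-\bar u)\big].$$

Each right-hand side is a difference of two nonnegative functions whose product is zero. For the second one, note that $\bar\mu>0$ implies $\bar u=\gamma\bar y+c>0$ and hence $\bar\lambda=0$. This proves both formulas.

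Next, $\partial_n\bar y=\vartheta(\gamma\bar y+c)$ with $\vartheta=\bar u/(\gamma\bar y+c)\in[0,1]$, so $\bar y\in Y$ by Theorem 2.1. Similarly, $\partial_n\bar p=\gamma\chi_{\{\bar h>0\}}(\bar p+\nu(\gamma\bar y+c))$ gives $\bar p\in Y$. The two formulas now show that $\bar\mu$ and $\bar u$ are bounded. $\square$

## 3. Semi-smooth Newton method

Fix exponents $N+1<r<s<\infty$, and let $X=Y\times Y\times L^r(\Sigma)\times L^s(\Sigma)$ with the sum norm. Define $F:X\to X$ by

$$F(x)=\begin{pmatrix}y-\Lambda(u,y_0)\\ p-\Lambda^*(-\gamma\mu,y(T)-y_d)\\ u-g(x)_+\\ \mu-h(x)_+\end{pmatrix}.$$

By Lemma 2.2, $\bar x\in X$ and $F(\bar x)=0$.

We call a pair of measurable functions $a,b:\Sigma\to[0,1]$ *admissible at $x$* if

$$a\,g(x)=g(x)_+,\qquad b\,h(x)=h(x)_+.\tag{3.1}$$

Thus $a=1$ where $g(x)>0$, $a=0$ where $g(x)<0$, and $a$ is arbitrary elsewhere. The same holds for $b$ and $h(x)$. The generalized derivatives of $F$ at $x$ are the operators

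$$M_{a,b}(y,p,u,\mu)=\begin{pmatrix}y-\Lambda(u,0)\\ p-\Lambda^*(-\gamma\mu,y(T))\\ u+\frac a\nu(p+\mu)\\ \mu+b(p+\nu\gamma y)\end{pmatrix}$$

with $(a,b)$ admissible at $x$. Given an iterate $x_j$, the method selects a pair $(a_j,b_j)$ admissible at $x_j$ and computes $x_{j+1}$ from

$$M_{a_j,b_j}(x_{j+1}-x_j)=-F(x_j).\tag{3.2}$$

This is the iteration (3.3) of [9], where $a$ and $b$ are called $d^u$ and $d^\mu$. Below, $C$ denotes constants that depend only on the data and the exponents.

### 3.1. Analysis of the linear system

**Lemma 3.1.** *There are constants $\delta,C>0$ with the following property. Let $a,b:\Sigma\to[0,1]$ and $E\subset\Sigma$ be measurable, with $|E|\le\delta$ and*

$$(1-a)\,b=0\quad\text{on }\Sigma\setminus E.\tag{3.3}$$

*Then $M_{a,b}$ is an isomorphism of $X$. If $f\in L^r(\Sigma)$ and $k\in L^s(\Sigma)$ vanish outside $E$, then*

$$\|M_{a,b}^{-1}(0,0,f,k)\|_X\le C\big(\|f\|_r+\|k\|_s\big).$$

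*Proof.* Suppose that $e=(y,p,u,\mu)\in X$ satisfies $M_{a,b}e=(0,0,f,k)$, that is,

$$\begin{aligned}y&=\Lambda(u,0),& u&=-\tfrac a\nu(p+\mu)+f,\\ p&=\Lambda^*(-\gamma\mu,y(T)),\qquad&\mu&=-b(p+\nu\gamma y)+k.\end{aligned}\tag{3.4}$$

*Step 1: the energy inequality.* Put $\varphi=\nu u^2+pu+\gamma y\mu$. Outside $E$ we have $f=k=0$, and (3.3) leaves two cases.

- If $b=0$, then $\mu=0$ and $\nu u=-ap$. Hence $\nu\varphi=-a(1-a)p^2\le0$.
- If $a=1$, then $\nu u+p=-\mu$. Hence $\nu\varphi=\mu(\mu+p+\nu\gamma y)=-b(1-b)(p+\nu\gamma y)^2\le0$.

Since $\|\varphi\|_{r/2}\le C\|e\|_X^2$, identity (2.2) and Hölder's inequality give

$$\nu\|u\|_2^2+\|y(T)\|_{L^2(\Omega)}^2=\int_\Sigma\varphi\le\int_E\varphi\le C|E|^{1-2/r}\|e\|_X^2.$$

Fix $q\in(N+1,r)$ and define $\theta\in(0,1)$ by $1/q=\theta/2+(1-\theta)/r$. Then

$$\|u\|_q\le\|u\|_2^\theta\,\|u\|_r^{1-\theta}\le C|E|^{1/q-1/r}\|e\|_X.\tag{3.5}$$

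*Step 2: absorption.* By (3.4), $p$ satisfies the Robin condition $\partial_np=\gamma bp+\nu\gamma^2by-\gamma k$, where $|\gamma b|\le\|\gamma\|_\infty$. Theorem 2.1(i) therefore yields

$$\|y\|_Y\le C\|u\|_q,\qquad\|p\|_Y\le C\big(\|y\|_Y+\|k\|_s\big).$$

The two pointwise equations in (3.4) give

$$\|\mu\|_s\le C\big(\|y\|_Y+\|p\|_Y\big)+\|k\|_s,\qquad\|u\|_r\le C\big(\|p\|_Y+\|\mu\|_s\big)+\|f\|_r.$$

Combining these four estimates with (3.5), we obtain

$$\|e\|_X\le C|E|^{1/q-1/r}\|e\|_X+C\big(\|f\|_r+\|k\|_s\big).$$

Choose $\delta$ with $C\delta^{1/q-1/r}\le1/2$. Then $\|e\|_X\le2C(\|f\|_r+\|k\|_s)$.

*Step 3: invertibility.* Taking $f=k=0$ shows that $M_{a,b}$ is injective. Write $M_{a,b}=L+K$ with

$$K(y,p,u,\mu)=\big(0,\ 0,\ ap/\nu,\ b(p+\nu\gamma y)\big).$$

The operator $K$ is compact by Theorem 2.1(ii). The operator $L$ is an isomorphism because it is triangular: one solves successively for $\mu$, $u$, $y$ and $p$. By the Fredholm alternative, $M_{a,b}$ is an isomorphism. $\square$

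### 3.2. Convergence theorem

**Theorem 3.2.** *Let $\bar x$ be a solution of (2.3) that satisfies (1.4). There is $\rho>0$ such that the following holds for every $x_0\in X$ with $\|x_0-\bar x\|_X<\rho$ and every choice of admissible pairs. Each step (3.2) has a unique solution in $X$, and the iterates either reach $\bar x$ after finitely many steps or converge to $\bar x$ q-superlinearly in $X$.*

*Proof.* Let $x\in X$, put $d=\|x-\bar x\|_X$, and let $(a,b)$ be admissible at $x$. Define

$$f=a\bar g-\bar g_+,\qquad k=b\bar h-\bar h_+,\qquad E=\{f\ne0\}\cup\{k\ne0\}.$$

Since $g$ and $h$ are affine, (3.1) gives $F(x)-F(\bar x)-M_{a,b}(x-\bar x)=-(0,0,f,k)$. As $F(\bar x)=0$, the Newton equation for the successor $x^+$ of $x$ is equivalent to

$$M_{a,b}(x^+-\bar x)=(0,0,f,k).\tag{3.6}$$

We verify the hypotheses of Lemma 3.1.

*Condition (3.3) holds.* Consider a point outside $E$ at which $b>0$. There $b\bar h=\bar h_+$ forces $\bar h\ge0$. Hence $\bar\mu=\bar h$, and so $\bar g=\gamma\bar y+c>0$. Now $a\bar g=\bar g_+$ forces $a=1$.

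*The set $E$ is small.* Where $f\ne0$, we have either $\bar g>0$ and $a<1$, or $\bar g<0$ and $a>0$. By (3.1), $g(x)\le0$ in the first case and $g(x)\ge0$ in the second. The same reasoning applies to $k$. Thus

$$\begin{aligned}0<|f|&\le|\bar g|\le|g(x)-\bar g|&&\text{on }\{f\ne0\},\\ 0<|k|&\le|\bar h|\le|h(x)-\bar h|&&\text{on }\{k\ne0\}.\end{aligned}\tag{3.7}$$

The definitions of $g$ and $h$ give

$$\|g(x)-\bar g\|_s+\|h(x)-\bar h\|_\infty\le Cd.\tag{3.8}$$

By (3.7), (3.8) and Chebyshev's inequality at level $\sqrt d$,

$$|E|\le\omega(d):=\big|\{0<|\bar g|\le\sqrt d\}\big|+\big|\{0<|\bar h|\le\sqrt d\}\big|+C\sqrt d.$$

The function $\omega$ does not depend on $(a,b)$, is nondecreasing, and tends to zero as $d\to0$.

*Conclusion.* If $\omega(d)\le\delta$, then Lemma 3.1 shows that (3.6) has a unique solution. Together with (3.7), (3.8) and Hölder's inequality on $E$, it gives

$$\|x^+-\bar x\|_X\le C\big(\|f\|_r+\|k\|_s\big)\le\eta(d)\,d,\qquad\eta(d):=C\big(\omega(d)^{1/r-1/s}+\omega(d)^{1/s}\big).$$

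Choose $\rho>0$ with $\omega(\rho)\le\delta$ and $\eta(\rho)\le1/2$. By induction, all iterates are well defined and their errors $d_j=\|x_j-\bar x\|_X$ satisfy $d_j\le2^{-j}d_0$. Consequently $d_{j+1}\le\eta(d_j)\,d_j$ with $\eta(d_j)\to0$, which is the assertion. $\square$

## 4. Conclusions

We end by comparing the hypotheses of Theorem 3.2 with those of [9].

### 4.1. The active sets

Theorem 3.6 of [9] is the case of Theorem 3.2 in which all $a_j,b_j$ take values in $\{0,1\}$ and the initial active sets are disjoint, that is, $(1-a_0)b_0=0$ on all of $\Sigma$. Both restrictions can be dropped because Lemma 3.1 allows values in $[0,1]$ and tolerates an overlap on a small set. As in [9], strict complementarity is not assumed.

### 4.2. The positivity condition

Without (1.4), the solution of (2.3) need not be unique, and the convergence statement can fail even under the two restrictions above. Take $c=\gamma=1$, $y_0=-1$ and $y_d=-2$. For small constants $m\ge0$, the function $p_m=\Lambda^*(-m,1)$ satisfies $p_m\ge1/2$ by Theorem 2.1. Hence every

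$$\xi_m=(-1,\ p_m,\ 0,\ m)$$

solves (2.3), with $\bar\lambda=p_m+m$ and $\gamma\bar y+c=0$.

At $\xi_m$ both $g$ and $h$ are negative, so $a=b=0$. One Newton step leads to $\xi_0$, and the iteration stays there. Thus a solution $\bar x=\xi_m$ with $m>0$ has starting points $\xi_{m'}$ arbitrarily close to it from which the method does not converge to $\bar x$.

The quadruples $\xi_m$ with $m>0$ are not zeros of $F$, so the projection formulas fail here as well. We make no claim about convergence to zeros of $F$ that violate (1.4). The argument of [9] does not cover that case either.
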